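# LAG SELECTION FOR PARTIALLY LINEAR AUTOREGRESSIONS WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the irrelevant, linear and nonlinear lags of a stationary autoregression can be identified when its regression function is merely measurable. The answer depends on the errors. Suppose that they are independent and identically distributed, with a bounded density that is bounded below by the exponential of a polynomial. Then one two-step rule eventually classifies every lag correctly, almost surely, for every regression function of finite order and polynomial growth. It needs no moment, mixing rate or known bound on the order. If the errors are only martingale differences, the answer is arithmetic. Consider Markov chains with a finite set $D$ of candidate lags, whose transition densities satisfy similar bounds and a second moment condition, and are Lipschitz in the response. A consistent rule exists if and only if either no element of $D$ is a sum of two or more elements of $D$, or $D$ lies in a single nonzero residue class. In particular, none exists for $D=\{1,\dots,d\}$ with $d\ge2$, and for $d\ge3$ even the order cannot be estimated consistently. The first result extends to semiparametric ARCH models and to regression with independent observations. We obtain no rates of detection.

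**Key words and phrases:** Conditional independence, consistency, minimum distance, nonlinear autoregression, order determination, partially linear model, subset selection.

## 1. Introduction

Consistent selection of lags in a nonparametric autoregression goes back to Cheng and Tong (1992) and Yao and Tong (1994), who used cross validation. Tjøstheim and Auestad (1994) and Tschernig and Yang (2000) developed final prediction error criteria for the same purpose. See Comminges and Dalalyan (2012) for nonparametric regression in high dimension, and Bardet, Kamila and Kengne (2019) and Mendes (2026) for parametric time series.

In a partially linear model one also wants to know which of the relevant variables act linearly. Gao and Tong (2004) select the two components together. Avramidis (2005) selects them in two steps and outlines an extension to the variance function. Related procedures are due to Bunea (2004), Zhang, Cheng and Liu (2011) and, for ARCH models with covariates, Zambom and Wang (2026).

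The consistency theorems in this literature restrict the unknown function by smoothness or by a parametric form. Avramidis (2005), for instance, assumes a Hölder condition, Lipschitz densities, a mixing rate and six moments, and notes that these conditions could be weakened. Smoothness, however, is not an obviously removable assumption. Residual variances can be estimated without it (Devroye, Györfi, Lugosi and Walk (2018)), but to decide that two of them are *equal* one seems to need a rate of convergence. Indeed, Shah and Peters (2020) proved that no test of conditional independence, valid for all absolutely continuous laws, has power against any alternative. See also Boeken, Skapinakis, Genin and Mooij (2026) on consistent testing, and Neykov, Balakrishnan and Wasserman (2021), who restore testability through smoothness. Order estimators that need no such assumption are known for finite and countable state spaces (Csiszár and Shields (2000), Morvai and Weiss (2005)).

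This paper determines whether smoothness is needed under each of the two standard assumptions on the errors. With independent errors and mild envelope conditions it is not: the whole partially linear structure can be recovered for a measurable regression function of unknown order (Theorem 1). With martingale difference errors and a regular transition density, recovery is possible for an explicit family of candidate lag sets (Theorem 2). For every other set it is impossible by any method, even if the transition density is continuous (Theorem 3). To our knowledge both the positive and the negative results are new.

Several ideas are borrowed. Our rule is a minimum distance method in the sense of Wolfowitz (1957). The link between consistent testing and closedness in the weak topology is due to Dembo and Peres (1994); see Ryabko (2012) for ergodic processes. Hiding a variable in the fine digits of a regressor is the device of Shah and Peters (2020). In an autoregression these digits behave like latent confounders. The proof of Theorem 2 therefore adapts the factorization of Tian and Pearl (2002) for causal graphs, and the proof of Theorem 3 adapts the parity constructions of Shpitser and Pearl (2006) and Evans (2021).

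## 2. Model and Selection under Independent Errors

We observe $Y_1,\dots,Y_n$ from a strictly stationary real process satisfying

$$Y_t=m(\mathbf W_t)+\epsilon_t, \tag{1}$$

where $\mathbf W_t$ is a finite vector of lagged values. The coordinate of $\mathbf w$ that corresponds to $Y_{t-j}$ is $w_j$, and $\mathbf w_{-j}$ collects the others. "Almost everywhere" refers to Lebesgue measure.

**Definition 1.** Lag $j$ is *affine* if $m(\mathbf w)=\theta_jw_j+m_j(\mathbf w_{-j})$ almost everywhere, for some number $\theta_j$ and some function $m_j$. An affine lag is *irrelevant* if $\theta_j=0$ and *linear* otherwise. A lag that is not affine is *nonlinear*. Lags that do not appear in $\mathbf W_t$ are irrelevant.

If $M$ and $A$ are the sets of linear and nonlinear lags, then (1) becomes

$$Y_t=\sum_{j\in M}\theta_jY_{t-j}+g(Y_{t-a}:a\in A)+\epsilon_t .$$

This is the smallest partially linear model for the process, and our target is the pair $(M,A)$.

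Write $|\cdot|$ for the maximum norm. For a positive integer $K$, put

$$b_K(x)=K(1+|x|)^K,\qquad K^+=K(1+2K)^K .$$

We assume that the following conditions hold for some unknown $K$.

**A1** The function $m$ is a Borel function of the first $K$ lags, and $|m(\mathbf w)|\le b_K(\mathbf w)$.

**A2** The errors are identically distributed, and $\epsilon_t$ is independent of $(Y_s:s<t)$.

**A3** The errors have a density $f$ with $e^{-b_K(u)}\le f(u)\le K$.

**Remark 1.** Neither $m$ nor $f$ has to be continuous anywhere. Condition A3 admits the normal, Laplace, Student and Cauchy laws, but not laws with bounded support. Since the errors need not have a mean, $m$ is determined only up to an additive constant, which does not affect Definition 1.

Let $\mathcal A_K$ be the set of laws of sequences $(Y_1,Y_2,\dots)$ in which $(Y_1,\dots,Y_K)$ has an *arbitrary* law, while (1) and A1–A3 hold for $t>K$. These classes increase with $K$.

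We describe the rule for a general increasing sequence of classes $\mathcal C_K$. Let $\mathcal C_K^0(j)$ and $\mathcal C_K^1(j)$ be the subclasses in which lag $j$ is irrelevant and affine, respectively. List the sets $\{y_1\le x_1,\dots,y_L\le x_L\}\subset\mathbb R^{\mathbb N}$, with $L\ge1$ and rational $x_1,\dots,x_L$, as $E_1,E_2,\dots$, in such a way that $E_i$ involves only the first $i$ coordinates. With $N=\lfloor n/2\rfloor$, set

$$\hat P_n(E_i)=\frac1N\sum_{t=0}^{N-1}I\{(Y_{t+1},Y_{t+2},\dots)\in E_i\},\qquad i\le\log n .$$

**Definition 2.** A class of laws *fits* the data if it contains a law $Q$ with $|\hat P_n(E_i)-Q(E_i)|<n^{-1/3}$ for all $i\le\log n$.

**Definition 3.** The *two-step rule* for $(\mathcal C_K)$ is as follows.

1. Let $\hat K$ be the smallest $K$ for which $\mathcal C_K$ fits, with $\hat K=1$ if there is none.
2. Declare lag $j$ irrelevant if $\mathcal C^0_{\hat K^+}(j)$ fits. Otherwise declare it linear if $\mathcal C^1_{\hat K^+}(j)$ fits, and nonlinear if neither fits.

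**Theorem 1.** *Let $\{Y_t\}$ be strictly stationary and satisfy* (1) *and* A1–A3 *for some $K$. With probability one, for all sufficiently large $n$, the two-step rule for $(\mathcal A_K)$ classifies every lag correctly.*

All proofs are in the Appendix.

**Remark 2.** The proof also gives a test with uniform level. Fix $K$ and $j$, and reject when $\mathcal A_K^0(j)$ does not fit. Under every law in $\mathcal A^0_K(j)$, the rejection probability is at most

$$\alpha_n=2(\log n)^2\exp\{-n^{1/3}/(6\log^2n)\}.$$

Under every process of Theorem 1 for which lag $j$ is relevant, the test eventually rejects almost surely. Thus the obstruction of Shah and Peters (2020) is absent from this model.

**Remark 3.** The mechanism is the following. A rapidly oscillating $m$ looks like a tamer function plus extra noise. An irrelevant lag may be correlated with that noise, and so appear relevant. But the extra noise is bounded, and the irrelevant lag can only reweight its distribution; it cannot move the upper endpoint. A relevant lag in model (1) translates the whole distribution, endpoint included.

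## 3. Selection under Martingale Difference Errors

Avramidis (2005) assumes only that the errors have conditional mean zero, and we now turn to that case. Fix a finite nonempty set $D$ of positive integers, let $d=\max D$, and take $\mathbf W_t=(Y_{t-a}:a\in D)$. Suppose that $Y_t$ has conditional density $p(y|\mathbf W_t)$ given the past, and that the following conditions hold for some unknown $K$.

**B1** $\exp\{-b_K(|y|+|\mathbf w|)\}\le p(y|\mathbf w)\le K$.

**B2** $|p(y|\mathbf w)-p(y'|\mathbf w)|\le K|y-y'|$.

**B3** $\int y^2p(y|\mathbf w)\,dy\le b_K(\mathbf w)$.

Only measurability is required in $\mathbf w$. Model (1) holds with $m(\mathbf w)=\int yp(y|\mathbf w)\,dy$, and Definition 1 is applied to this function. Let $\mathcal M_K$ be the set of laws of such chains, with an arbitrary law for $(Y_1,\dots,Y_d)$.

**Definition 4.** The set $D$ is *admissible* if at least one of the following holds.

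(a) No element of $D$ is a sum of two or more elements of $D$, repetitions allowed.

(b) For some integer $q\ge2$, all elements of $D$ have the same nonzero residue modulo $q$.

**Theorem 2.** *Let $D$ be admissible, and let $\{Y_t\}$ be strictly stationary and satisfy* B1–B3 *for some $K$. With probability one, for all sufficiently large $n$, the two-step rule for $(\mathcal M_K)$ classifies every lag correctly.*

The converse holds within a small class of well-behaved chains. In the Appendix we fix a smooth positive density $\varphi$ with finite moments of all orders. Let $\mathcal H$ consist of the transition densities $\varphi(y)k(y,\mathbf w)$ with $k$ jointly continuous and

$$\|k-1\|\le\tfrac12,\qquad\text{where }\|k\|=\sup|k|+\sup|\partial_yk| .$$

They satisfy B1–B3 with a common $K$, and each defines a uniformly ergodic stationary chain.

**Theorem 3.** *Suppose that $D$ is not admissible. Let $j\in D$ be such that some element of $D\setminus\{j\}$ is a sum of two or more elements of $D$; for example, $j=\min D$. Consider any rule that selects lag $j$ with probability tending to one for every infinitely differentiable member of $\mathcal H$ in which lag $j$ is relevant. Then there is a member of $\mathcal H$ in which lag $j$ is irrelevant and*

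$$\limsup_{n\to\infty}P(\text{the rule selects lag }j)=1 .$$

Together, Theorems 2 and 3 show that *a consistent rule exists under* B1–B3 *if and only if $D$ is admissible.*

**Corollary 1.** *Let $D=\{1,\dots,d\}$ with $d\ge3$. Neither the largest relevant lag nor the Markov order can be estimated consistently over $\mathcal H$.*

**Remark 4.** Theorem 3 is a pointwise statement: the rule fails for one fixed process. It applies to cross validation with any splitting scheme and any data-driven bandwidth, as it does to every other method.

## 4. Further Discussion

Theorem 1 has a counterpart for the variance function. Consider

$$Y_t=\sigma(\mathbf W_t)\epsilon_t,\qquad 1/K\le\sigma^2(\mathbf w)\le b_K(\mathbf w), \tag{2}$$

where $\sigma$ is a positive Borel function of the first $K$ lags and the errors satisfy A2–A3. Apply Definition 1 with $\sigma^2$ in place of $m$ and $\theta_jw_j^2$ in place of $\theta_jw_j$. The resulting representation,

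$$\sigma^2(\mathbf W_t)=\sum_{j\in M}\theta_jY_{t-j}^2+g(Y_{t-a}:a\in A),$$

is the semiparametric ARCH model. Define $\mathcal V_K$ from (2) in the way that $\mathcal A_K$ was defined from (1).

**Theorem 4.** *For every strictly stationary process satisfying* (2) *and* A2–A3 *for some $K$, the two-step rule for $(\mathcal V_K)$ almost surely classifies every lag correctly for all large $n$.*

Next let $(\mathbf W_t,Y_t)$ be independent copies of $(\mathbf W,m(\mathbf W)+\epsilon)$, where $\mathbf W\in\mathbb R^d$ is independent of $\epsilon$. Let $\mathcal R_K$ be the class of laws of one such pair for which $|m|\le b_K$ and the densities of $\mathbf W$ and $\epsilon$ lie between $e^{-b_K}$ and $K$. In Definition 2, use the empirical law of the pairs and the rational orthants of $\mathbb R^{d+1}$.

**Theorem 5.** (a) *For every law in $\bigcup_K\mathcal R_K$, the two-step rule almost surely classifies every regressor correctly for all large $n$.*

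(b) *If the bound on $m$ is weakened to the requirement that $m(\mathbf W)$ have moments of all orders, then no consistent rule exists for $d=2$.*

So, at least in regression, the boundedness used in Remark 3 cannot be traded for moments.

Our results concern what can be learned. We give neither a rate of detection nor an efficient algorithm for deciding whether a class fits. We also leave open errors with bounded support, and the model $Y_t=m(\mathbf W_t)+\sigma(\mathbf W_t)\epsilon_t$ with both functions unknown and $D$ not admissible.

## 5. Examples

**Example 1.** Take a stationary solution of
$$Y_t=0.5Y_{t-1}-0.35Y_{t-2}+g(Y_{t-3},Y_{t-4})+\epsilon_t,$$
with normal or Cauchy errors. The linear part is that of Example 1 in Avramidis (2005), but $g$ may now be any bounded Borel function that depends on both arguments. Theorem 1 recovers $M=\{1,2\}$ and $A=\{3,4\}$ without a list of candidate lags.

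**Example 2.** The sets $\{L,L+1,\dots,2L-1\}$ satisfy Definition 4(a), and all sets of odd lags satisfy Definition 4(b). Admissible sets can therefore be arbitrarily large. The seasonal set $\{1,12\}$ is admissible, with $q=11$, whereas $\{1,12,13\}$ is not. The set $\{2,3,7\}$ is not admissible either, although none of its elements is a sum of just two elements.

**Example 3.** Let $D=\{1,2\}$. For suitable constants $\kappa,\omega$ and small $\delta$, consider

$$p(y|\mathbf w)=\varphi(y)\{1+2\delta\sin(\kappa y)\cos(\lambda w_2)\}\{1+2\delta\cos(\omega y-\lambda w_1)\}.$$

Its regression function is a multiple of $\cos(\lambda w_2)$, so only lag 2 is relevant. As $\lambda\to\infty$, the process converges in law to the chain with transition density $\varphi(y)\{1+2\delta^2\sin(\kappa y)\cos(\omega w_1)\}$, for which only lag 1 is relevant. This is the simplest case of the construction behind Theorem 3.

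## Appendix

Convergence of laws on $\mathbb R^{\mathbb N}$ means weak convergence of all finite-dimensional marginals. Every stationary process considered here is a Markov chain of finite order with a positive transition density. Hence it is ergodic, and its finite-dimensional laws are equivalent to Lebesgue measure. In particular, changing $m$ or $p$ on a null set does not change its law.

**Lemma 1.** *Let the classes $\mathcal C_K$ be $\mathcal A_K$, $\mathcal M_K$ or $\mathcal V_K$, and let $\mathcal C$ be one of $\mathcal C_K$, $\mathcal C_K^0(j)$, $\mathcal C_K^1(j)$. Let $P$ be the law of the data.*

(a) *If $P\in\mathcal C$, then $\mathcal C$ fits with probability at least $1-\alpha_n$, and hence almost surely for all large $n$.*

(b) *If $P$ is stationary and ergodic, and is not a limit of members of $\mathcal C$, then almost surely $\mathcal C$ fits for only finitely many $n$.*

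**Proof.** (a) Let $L$ be the length of the arbitrary initial segment in the definition of $\mathcal C$. Let $Q\in\mathcal C$ have the same transition law as $P$, with initial law equal to the empirical law of $(Y_{t+1},\dots,Y_{t+L})$, $0\le t<N$. Then $N\{\hat P_n(E_i)-Q(E_i)\}=\sum_t\xi_t$, where $\xi_t$ is the $t$th indicator minus its conditional expectation given $Y_1,\dots,Y_{t+L}$.

If $i\le L$, then $\xi_t=0$. Otherwise $\xi_t$ is a function of $Y_{t+1},\dots,Y_{t+i}$, is bounded by one, and has mean zero given $Y_1,\dots,Y_t$. Splitting the sum by the residue of $t$ modulo $i$ gives $i$ martingales. By Azuma's inequality, each reaches $Nn^{-1/3}/i$ in absolute value with probability at most $2\exp\{-Nn^{-2/3}/(2i^2)\}$. Since $N\ge n/3$, a union bound gives $\alpha_n$, which is summable.

(b) Almost surely $\hat P_n(E_i)\to P(E_i)$ for all $i$. If $\mathcal C$ fitted infinitely often, the fitting laws would converge to $P$ on all rational orthants, and hence weakly. ∎

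**Lemma 2.** *Suppose that the classes $\mathcal C_K$ have the following property.*

**(C)** *If $Q_n\in\mathcal C_K$ converge to a stationary law $P\in\bigcup_L\mathcal C_L$, then $P\in\mathcal C_{K^+}$. Moreover, a lag that is irrelevant (respectively, affine) for every $Q_n$ is irrelevant (respectively, affine) for $P$.*

*Then, under every stationary $P\in\bigcup_L\mathcal C_L$, the two-step rule is almost surely correct for all large $n$.*

**Proof.** Let $P\in\mathcal C_{K_0}$. By Lemma 1, $\hat K$ eventually belongs to the finite set of those $K\le K_0$ for which $P$ is a limit of members of $\mathcal C_K$. For each such $K$, property (C) gives $P\in\mathcal C_{K^+}$.

If lag $j$ is irrelevant, then $P\in\mathcal C^0_{K^+}(j)$, and this class eventually fits. If lag $j$ is relevant, then (C) shows that $P$ is not a limit of members of $\mathcal C^0_{K^+}(j)$, so this class eventually fails to fit. The same argument applies to $\mathcal C^1_{K^+}(j)$. Only finitely many distinct classes are involved. ∎

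The next lemma contains the endpoint argument of Remark 3.

**Lemma 3.** *Let $Y_n=m_n(\mathbf W_n)+\epsilon_n$ and $Y=m(\mathbf W)+\epsilon$, with regressors in $\mathbb R^d$ that are independent of the errors. Suppose that $(\mathbf W_n,Y_n)\Rightarrow(\mathbf W,Y)$ and that $|m_n|\le b$ for a continuous function $b$. Suppose also that on each cube the densities of $\mathbf W_n$ are bounded above and away from zero, uniformly in $n$.*

(a) *Along a subsequence,*
$$(\mathbf W_n,m_n(\mathbf W_n),\epsilon_n)\Rightarrow(\mathbf W,m(\mathbf W)+U,\epsilon'),$$
*where $\mathbf W,U,\epsilon'$ are independent and $U$ is bounded.*

(b) *Let $\beta=\operatorname{ess\,sup}U$, and let $(G(x),\psi(x))$ be either $(x,x)$ or $(e^x,x^2)$. If $G(m_n(\mathbf w))=\theta_n\psi(w_j)+g_n(\mathbf w_{-j})$ almost everywhere for each $n$, then*
$$G(m(\mathbf w)+\beta)=\theta\psi(w_j)+g(\mathbf w_{-j})$$
*almost everywhere, for some function $g$ and some limit point $\theta$ of $(\theta_n)$.*

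**Proof.** (a) The variables $m_n(\mathbf W_n)$ are tight, and therefore so are the $\epsilon_n$. Take a subsequential limit $(\mathbf W,V,\epsilon')$ of the triples. Then $\epsilon'$ is independent of $(\mathbf W,V)$, we have $|V|\le b(\mathbf W)$, and $(\mathbf W,V+\epsilon')$ has the law of $(\mathbf W,Y)$. The law of $\mathbf W$ is equivalent to Lebesgue measure.

Put $U=V-m(\mathbf W)$, and let $\rho_{\mathbf w}$ be its conditional law given $\mathbf W=\mathbf w$. For almost every $\mathbf w$, this law has compact support, and its convolution with the law of $\epsilon'$ is the law of $\epsilon$. Its characteristic function is thus entire, and equals $Ee^{is\epsilon}/Ee^{is\epsilon'}$ for $s$ near zero. Hence $\rho_{\mathbf w}$ does not depend on $\mathbf w$, which proves (a).

(b) The functions $G(m_n)$ are uniformly bounded on cubes, and $\psi$ is not constant. So $(\theta_n)$ is bounded, and the $g_n$ are uniformly essentially bounded on cubes. Pass to a subsequence along which $\theta_n\to\theta$.

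Fix $R$ and write $\mathbf w=(x,\mathbf z)$ with $x=w_j$. Let $\mu_n$ be the law of $(\mathbf W_n,g_n(\mathbf W_{n,-j}))$, restricted to $|\mathbf w|\le R$. Let $\nu_n$ be the image of Lebesgue measure on $[-R,R]^{d-1}$ under $\mathbf z\mapsto(\mathbf z,g_n(\mathbf z))$. The density bounds give constants $c,C>0$ such that

$$c\,dx\otimes\nu_n\le\mu_n\le C\,dx\otimes\nu_n\qquad\text{on }|x|\le R. \tag{3}$$

The $\nu_n$ have a common compact support, so a subsequence converges to some measure $d\mathbf z\,\nu_{\mathbf z}$. By (a), $\mu_n$ converges to the restricted law of $(\mathbf W,T)$, where $T=G(m(\mathbf W)+U)-\theta\psi(W_j)$. The inequalities (3) pass to the limit.

Consequently, for almost every $(x,\mathbf z)$ in the cube and every rational $t$,
$$P\{T>t\mid\mathbf W=(x,\mathbf z)\}>0\iff\nu_{\mathbf z}(t,\infty)>0 .$$
The conditional essential supremum of $T$ is therefore a function of $\mathbf z$ alone. That supremum equals $G(m(x,\mathbf z)+\beta)-\theta\psi(x)$. Since $R$ is arbitrary, (b) follows. ∎

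**Proof of Theorem 1.** We verify (C). Let $Q_n\in\mathcal A_K$ converge to a stationary $P\in\mathcal A_{K_0}$, and put $d=\max(K,K_0)$. Take $\mathbf W=(Y_{K+d},\dots,Y_{K+1})$ and $Y=Y_{K+d+1}$.

Under $Q_n$, the density of $\mathbf W$ given $Y_1,\dots,Y_K$ is a product of $d$ values of the error density. It is at most $K^d$, and it is uniformly bounded below when $\mathbf W$ and the initial values range over cubes. By tightness, the initial values lie in a fixed cube with probability at least $1/2$ for all $n$. So Lemma 3 applies.

Part (b) shows that irrelevant and affine lags remain so in the limit. In particular, $m$ depends only on the first $K$ lags.

By part (a), $|m(\mathbf w)+u|\le b_K(w_1,\dots,w_K)$ for almost every $\mathbf w$ and every $u$ in the support of $U$. Thus $m+\beta$ satisfies A1. Taking $\mathbf w$ near zero also gives $-2K\le U-\beta\le0$. As a weak limit, $\epsilon'$ has a density satisfying A3. The error $\epsilon-\beta$ has the law of $\epsilon'+(U-\beta)$, so its density lies between
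$$\exp\{-b_K(|u|+2K)\}\ge\exp\{-b_{K^+}(u)\}$$
and $K$. Hence $P\in\mathcal A_{K^+}$.

Lemma 2 now gives the theorem, and Remark 2 follows from (C) and Lemma 1. ∎

**Lemma 4.** *Let $D$ be admissible. Suppose that $Q_n\in\mathcal M_K$, with transition densities $p_n$, converge to a stationary $P\in\mathcal M_{K_0}$ with transition density $p$. Then, along a subsequence, $p_n\to p$ in the weak-star topology of $L^\infty$.*

**Proof.** Index the variables backwards, so that $y_k$ stands for $Y_{T-k}$, $k\ge0$. For a finite set $C$ of nonnegative integers, put

$$F_n[C]=\prod_{k\in C}p_n(y_k|y_{k+D}).$$

These functions are bounded, and bounded away from zero on cubes, uniformly in $n$. Choose a subsequence along which every $F_n[C]$ has a weak-star limit $F[C]$. We must show that $F[\{0\}]=p$.

*Step 1: factorization.* We claim that

$$F[C\cup C']=F[C]\,F[C']\qquad\text{if }(C+D)\cap(C'+D)=\emptyset. \tag{4}$$

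Let $x=y_{C+D}$, and let $x'$ collect the other variables. By B2, $F_n[C]$ is Lipschitz in $x'$ and $F_n[C']$ is Lipschitz in $x$, uniformly in $n$. On a cube of side $h$, they are therefore within $O(h)$ of a function of $x$ and a function of $x'$, respectively. So the average of their product over the cube is within $O(h)$ of the product of their averages. Let $n\to\infty$ and apply the Lebesgue differentiation theorem to obtain (4).

*Step 2: removing the initial law.* Let $S$ consist of zero and all finite sums of elements of $D$. For $\ell\ge1$, put
$$V=S\cap[0,\ell d],\qquad V'=V\setminus\{0\},\qquad\partial=(V+D)\setminus V,$$
and take $T=\ell d+d+1$. We claim that for each $R$ there is $\gamma_R<1$, independent of $\ell$, such that

$$\left|p(y_0|y_D)-\frac{F[V]}{F[V']}\right|\le K\gamma_R^{\ell}\qquad\text{a.e. on }[-R,R]^{V\cup\partial}. \tag{5}$$

The variables $y_\partial$ are among the initial values. Since $S+D\subset S$, the conditional density of $y_V$ given the initial values under $Q_n$ is $F_n[V]$. Take a cube $I\times B'\times B_\partial$ inside $[-R,R]^{V\cup\partial}$, with factors corresponding to $\{0\}$, $V'$ and $\partial$. For $y_\partial\in B_\partial$, set

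$$r_n(y_\partial)=\frac{\int_{I\times B'}F_n[V]\,dy_V}{\int_{B'}F_n[V']\,dy_{V'}} .$$

Form the blocks $x_i=(y_k:k\in V',\ (i-1)d<k\le id)$ for $i\le\ell$, and let $x_{\ell+1}=y_\partial$. Then $F_n[V']=\prod_{i\le\ell}G_i(x_i,x_{i+1})$, where $c^d\le G_i\le K^d$ and $c=e^{-b_K(2R)}$.

Under the probability on $B'$ proportional to $F_n[V']$, the blocks $x_\ell,\dots,x_1$ form a Markov chain started from $x_{\ell+1}$. Its transition density is proportional to $G_i(x_i,x_{i+1})$ times a function of $x_i$. The transition densities from any two states therefore have ratio at least $(c/K)^{2d}$. With $\gamma_R=1-(c/K)^{2d}$, a change of $y_\partial$ changes the law of $x_1$ by at most $\gamma_R^\ell$ in total variation. Since $x_1$ contains $y_D$, the oscillation of $r_n$ is at most $K|I|\gamma_R^\ell$.

Both
$$Q_n(y_0\in I\mid B'\times B_\partial)\quad\text{and}\quad\frac{\int_{I\times B'\times B_\partial}F_n[V]}{\int_{B'\times B_\partial}F_n[V']}$$
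are weighted averages of $r_n$, so they differ by at most this amount. Let $n\to\infty$, divide by $|I|$ and shrink the cube to a point. This proves (5).

*Step 3: using admissibility.* Under Definition 4(a), the sets $D$ and $V'+D$ are disjoint. By (4), the ratio in (5) equals $F[\{0\}]$, and letting $\ell\to\infty$ finishes the proof.

Under Definition 4(b), put $C=V\cap q\mathbb Z$ and $C'=C\setminus\{0\}$. Comparing residues shows that $C+D$ is disjoint from both $(V\setminus C)+D$ and $C$. By the first of these facts, (4) and (5) give

$$\big|p(y_0|y_D)F[C']-F[C]\big|\le K\gamma_R^\ell F[C']. \tag{6}$$

Let $J=C'\cap(D-D)$, so that $|J|\le d$. By the second fact, a variable $y_k$ with $k\in J$ enters $F_n[C]$ only as the first argument of its own factor, and it does not enter $p(y_0|y_D)$.

Keep all other variables in $[-R_0,R_0]$, where $R_0\le R$, and integrate $y_J$ over $[-R,R]^J$. By B3, this turns $F_n[C]$ and $F_n[C']$ into $F_n[C\setminus J]$ and $F_n[C'\setminus J]$, each multiplied by a factor in $[1-\eta,1]$, where $\eta=d\,b_K(R_0)/R^2$. These bounds pass to the weak-star limits. Also, $F[C\setminus J]=F[\{0\}]F[C'\setminus J]$ by (4) and the definition of $J$.

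Integrating (6) and dividing by $F[C'\setminus J]$ now yields
$$|p-F[\{0\}]|\le K\gamma_R^\ell+(K+K_0)\eta$$
almost everywhere on the cube of radius $R_0$. Let $\ell\to\infty$, then $R\to\infty$, and finally $R_0\to\infty$. ∎

**Proof of Theorem 2.** We verify (C) using Lemma 4. The inequalities B1–B3, with constant $K$, pass to weak-star limits almost everywhere. For B2 use rational increments, and for B3 truncate the integral. Since $p$ is continuous in $y$, they hold for all $\mathbf w$ outside a null set, on which we replace $p$ by $p_1$. Thus $P\in\mathcal M_K\subset\mathcal M_{K^+}$.

By B3, the regression functions $m_n$ are uniformly bounded on cubes, and converge there to $m$ in the weak-star sense. If $m_n=\theta_nw_j+g_n(\mathbf w_{-j})$, then $(\theta_n)$ is bounded and has a limit point $\theta$. The function $m-\theta w_j$ is a weak-star limit of functions that do not depend on $w_j$, so it does not depend on $w_j$ either. If all $\theta_n$ vanish, so does $\theta$. Lemma 2 completes the proof. ∎

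For Theorem 3 we begin with the arithmetic. Call two distinct nonnegative integers $r,r'$ *adjacent* if $r+D$ meets $r'+D$.

**Lemma 5.** *Let $D$ and $j$ be as in Theorem* 3. *There is a finite set $C$ of nonnegative integers, containing $0$ and $j$, with the following properties.*

(a) *For each $r\in C\setminus\{0,j\}$ there is $r^-\in C$ with $r-r^-\in D$.*

(b) *There is a tree with vertex set $C$ in which every edge $e=\{r,r'\}$ carries a point $v_e\in(r+D)\cap(r'+D)$, and $v_e\ne j$ whenever $0\in e$.*

**Proof.** Let $D_i$ be the set of sums of $i$ elements of $D$, with $D_0=\{0\}$. Each $D_i$ is connected under adjacency, because one can change one summand at a time.

Since Definition 4(b) fails, the greatest common divisor of $D-D$ divides every element of $D$. A given $a\in D$ can therefore be written as $x-x'$ with $x,x'\in D_{i_0}$, for some $i_0\ge1$. It follows that $D_i$ meets $D_{i+1}$ for all $i\ge i_0$.

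By assumption, some $a^*\in D\setminus\{j\}$ lies in $D_h$ with $h\ge2$. So $D_i$ meets $D_{i+h-1}$ for all $i\ge1$. Hence $D_1\cup\dots\cup D_{i_0+h}$ is connected, and we choose a spanning tree of it.

Write $a^*=r+a'$ with $r\in D_{h-1}$ and $a'\in D$, and attach the vertex $0$ to $r$ by an edge with $v_e=a^*$. This gives (b). Removing one summand gives (a). ∎

We now fix $\varphi$. Take the square of the Fourier transform of a nonzero, real, even, smooth function of compact support. Normalize it to be a density, and convolve it with the standard normal density. The result $\varphi$ is even and smooth, has a bounded derivative and all moments, satisfies $\varphi(y)\ge ce^{-y^2}$, and has a compactly supported Fourier transform. Choose $\kappa>0$ so small that
$$\mu=\int y\sin(\kappa y)\varphi(y)\,dy\ne0 .$$

We identify a member of $\mathcal H$ with its factor $k$, and write $P_k$ for its stationary law. Its $d$-step transition density is at least $2^{-d}\varphi^{\otimes d}$. So the chains in $\mathcal H$ approach stationarity geometrically in total variation, uniformly in $k$ and in the initial law. In particular, if $E$ is an event involving finitely many coordinates, then $P_k(E)$ is continuous in $k$ for the supremum norm.

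Let $\mathcal G$ consist of those $k\in\mathcal H$ that are trigonometric polynomials in $(y,\mathbf w)$, with arbitrary real frequencies, and satisfy $\|k-1\|<1/2$.

**Lemma 6.** *Let $D$ and $j$ be as in Theorem* 3, *and let lag $j$ be irrelevant for $k\in\mathcal G$. For all sufficiently small $\delta>0$ and all $\lambda>0$, there are $k^\delta,k^{\delta,\lambda}\in\mathcal G$ such that*

(a) *lag $j$ is relevant for $k^\delta$ and irrelevant for $k^{\delta,\lambda}$;*

(b) *$\|k^\delta-k\|+\|k^{\delta,\lambda}-k\|\le c\delta$, where $c$ does not depend on $\delta$ or $\lambda$;*

(c) *$P_{k^{\delta,\lambda}}(E)\to P_{k^\delta}(E)$ as $\lambda\to\infty$, for every event $E$ involving finitely many coordinates.*

**Proof.** Take $C$ and the tree from Lemma 5. Number the edges $e=1,\dots,|C|-1$, and call the ends of edge $e$ by the names $r_e$ and $r'_e$. Choose $\Omega>0$ so that the Fourier transforms in $y$ of $\varphi(y)k(y,\mathbf w)$ and $\varphi(y)\sin(\kappa y)$ vanish outside $[-\Omega,\Omega]$, for all $\mathbf w$. Put $\omega_0=0$, and $\omega_r=3^r\Omega$ for $r\in C\setminus\{0\}$. For $r\in C$, let

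$$\chi_r(\mathbf w)=-\sum_{\substack{u\in C\setminus\{0,j\}\\u^-=r}}\omega_uw_{u-r}
+\lambda\sum_{e:\,r_e=r}3^ew_{v_e-r}-\lambda\sum_{e:\,r'_e=r}3^ew_{v_e-r}.$$

All subscripts of $w$ belong to $D$, and $\chi_0$ does not involve $w_j$. Define

$$k^{\delta,\lambda}=\{k+2\delta\sin(\kappa y)\cos\chi_0(\mathbf w)\}\prod_{r\in C\setminus\{0\}}\{1+2\delta\cos(\omega_ry+\chi_r(\mathbf w))\}, \tag{7}$$

$$k^\delta=k+2\delta^{|C|}\sin(\kappa y)\cos(\omega_jw_j).$$

Part (b) holds because $\lambda$ never multiplies $y$.

Expand the product over $r\neq0$ in (7) into exponentials. Every term other than $1$ has a frequency in $y$ of absolute value at least $3\Omega$. By the choice of $\Omega$, such terms contribute nothing to the integral or to the first moment of $\varphi k^{\delta,\lambda}$. Also, $\int\varphi(y)\sin(\kappa y)\,dy=0$. So both new functions define transition densities in $\mathcal G$ when $\delta$ is small. If $m$ is the regression function of $k$, theirs are
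$$m+2\delta\mu\cos\chi_0\qquad\text{and}\qquad m+2\delta^{|C|}\mu\cos(\omega_jw_j),$$
respectively. This proves (a).

For (c), start the chain from $\varphi^{\otimes d}$. The density of $(Y_1,\dots,Y_T)$ is then

$$\prod_{t=1}^T\varphi(y_t)\prod_{t=d+1}^Tk^{\delta,\lambda}(y_t,\mathbf w_t). \tag{8}$$

Regard the first factor of (7) as factor $0$. Assign factor $r$ at time $t$ to the *group* $\tau=t+r$. Its phase is $\omega_ry_{\tau-r}+\chi_r(\mathbf w_{\tau-r})$. Group $\tau$ has all $|C|$ factors exactly when $d+\max C<\tau\le T$, and we then call it complete.

In a complete group, the terms $\pm\lambda3^ey_{\tau-v_e}$ from the two ends of an edge cancel. For $u\ne0,j$, the term $\omega_uy_{\tau-u}$ cancels against the corresponding term of $\chi_{u^-}$. The phases of a complete group therefore add up to $\omega_jy_{\tau-j}$.

Expand all the cosines displayed in (7) into exponentials. The terms of (8) are then indexed by exponents $\eta_{\tau,r}\in\{-1,0,1\}$, where we set $\eta_{\tau,r}=0$ for absent factors. In the phase of such a term, the coefficient of $\lambda y_t$ is

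$$\sum_e3^e\big(\eta_{t+v_e,\,r_e}-\eta_{t+v_e,\,r'_e}\big).$$

The differences lie in $\{-2,\dots,2\}$, so this sum vanishes only if each difference does. Since the tree is connected, a term is free of $\lambda$ exactly when $\eta_{\tau,r}$ is constant in $r$ for every $\tau$. By the Riemann–Lebesgue lemma, the integral of any other term over a fixed Borel set tends to zero.

Among the surviving terms, an incomplete group must have all exponents zero. It contributes $k(y_\tau,\mathbf w_\tau)$ if its factor $0$ is present, and $1$ otherwise. A complete group contributes
$$k(y_\tau,\mathbf w_\tau)+\delta^{|C|}\sin(\kappa y_\tau)\big(e^{i\omega_jy_{\tau-j}}+e^{-i\omega_jy_{\tau-j}}\big)=k^\delta(y_\tau,\mathbf w_\tau).$$

Thus the law (8) converges on every Borel set to that of a chain which uses $k$ for $\max C$ steps and $k^\delta$ afterwards. Apply this to a distant shift of $E$. The uniform convergence to stationarity then gives (c). ∎

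**Proof of Theorem 3.** Let $H_n$ be the event that the rule selects lag $j$ from $n$ observations. Starting from $k_0=1$, we construct $k_1,k_2,\ldots\in\mathcal G$, all with lag $j$ irrelevant, and integers $n_1<n_2<\cdots$ such that

$$\|k_i-k_{i-1}\|<2^{-i-2},\qquad P_{k_i}(H_{n_l})>1-2^{-l}\quad\text{for }l\le i. \tag{9}$$

Given $k_{i-1}$, apply Lemma 6 to it. Choose $\delta$ so small that $c\delta<2^{-i-2}$ and that $k^\delta$ retains the $i-1$ strict inequalities already obtained. The function $k^\delta$ is smooth and lag $j$ is relevant for it. So there is $n_i>n_{i-1}$ with $P_{k^\delta}(H_{n_i})>1-2^{-i}$. By Lemma 6(c), $k_i=k^{\delta,\lambda}$ satisfies all $i$ inequalities when $\lambda$ is large.

By (9), the $k_i$ converge in $\|\cdot\|$ to some $k_\infty\in\mathcal H$. Its regression function is a uniform limit of functions that do not depend on $w_j$, so lag $j$ is irrelevant. By continuity, $P_{k_\infty}(H_{n_l})\ge1-2^{-l}$ for every $l$. ∎

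**Proof of Corollary 1.** Take $j=d$, $C=\{0,\dots,d\}$ and $r^-=r-1$. Use the edges $e=\{r,r+1\}$ with $v_e=r+2$. Since $d\ge3$, the properties in Lemma 5 hold. With this choice, the functions $\chi_r$ involve only $w_1$ and $w_2$. Hence every $k_i$, and also $k_\infty$, defines a chain of order at most two. Each $k^\delta$ has Markov order $d$ and largest relevant lag $d$. Repeat the preceding proof, with $H_n$ the event that the estimate equals $d$. ∎

**Proof of Theorem 4.** We verify (C) as for Theorem 1. The density bounds for $\mathbf W$ follow in the same way from (2) and A3. Since $P(Y=0)=0$, Lemma 3 applies to
$$\log Y^2=\log\sigma^2(\mathbf W)+\log\epsilon^2 .$$
Part (b), with $G(x)=e^x$ and $\psi(x)=x^2$, shows that irrelevant and affine lags remain so in the limit.

By part (a), $e^u\sigma^2$ satisfies the bounds in (2) almost everywhere for each $u$ in the support of $U$. In particular $e^\beta\sigma^2$ does, and taking $\mathbf w$ near zero shows that $S=e^{(U-\beta)/2}$ lies in $[1/K,1]$.

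The errors under $Q_n$ are tight, because their absolute values are at most $\sqrt K|Y|$. A subsequential limit $\epsilon''$ satisfies A3 and is independent of $(\mathbf W,U)$. The rescaled error $e^{-\beta/2}\epsilon$ has the law of $S\epsilon''$, whose density lies between $\exp\{-b_K(Ku)\}$ and $K^2$. Hence $P\in\mathcal V_{K^+}$, and Lemma 2 applies. ∎

**Proof of Theorem 5.** (a) Lemma 1 holds by Hoeffding's inequality and the strong law of large numbers. The bounds on the density of $\mathbf W$ pass to weak limits. The rest of (C) follows from Lemma 3 exactly as for Theorem 1.

(b) Write $\mathbf W=(X,Z)$, and let $\pi_0$ be the standard bivariate normal density. Call $(\pi,g)$ a *null pair* if $\pi$ is a density with $\log(\pi/\pi_0)$ bounded and $g(Z)$ has all moments under $\pi_0$. It defines the model $Y=g(Z)+\epsilon$, with design density $\pi$ and standard normal $\epsilon$.

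Let $\zeta$ be an independent logistic variable with density $h$, so that $|(\log h)'|\le1$. Consider the alternative with the same design and
$$Y=g(Z)+\delta^2\sin X+(\delta\zeta+\epsilon). \tag{10}$$
Here $X$ is relevant, and the design and error densities satisfy the required bounds for some $K$. As $\delta\to0$, this law tends in total variation to that of the null pair.

Let $\Lambda$ have period one and equal the logistic quantile function on $(0,1)$. For $\lambda\ge1$, define a new null pair by
$$g_\lambda(z)=g(z)+\delta\Lambda(\lambda z),\qquad
\pi_\lambda(x,z)\propto\pi(x,z)\frac{h(\Lambda(\lambda z)-\delta\sin x)}{h(\Lambda(\lambda z))}.$$
Then $|\log(\pi_\lambda/\pi)|\le2\delta$. Under $\pi_0$, the fractional part of $\lambda Z$ has density at most $2$. Hence $\|g_\lambda-g\|_{L^s(\pi_0)}\le C_s\delta$ for every finite $s\ge1$.

By Fejér's lemma, under $\pi$ the vector $(X,Z,g(Z),\Lambda(\lambda Z))$ converges in law to $(X,Z,g(Z),\zeta)$. The weight defining $\pi_\lambda$ is a bounded continuous function of this vector. So under $\pi_\lambda$ the limit is $(X,Z,g(Z),\zeta+\delta\sin X)$, with $(X,Z)$ distributed according to $\pi$.

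It follows that the law of one observation from $(\pi_\lambda,g_\lambda)$ converges weakly to (10), and the same is true for $n$ observations. Their densities are bounded uniformly in $\lambda$, so the convergence holds on every Borel set.

We can now repeat the induction in the proof of Theorem 3, starting from $(\pi_0,0)$ and taking $\delta\le2^{-i}$ at stage $i$. The functions $\log(\pi_i/\pi_0)$ converge uniformly, and the $g_i$ converge in every $L^s(\pi_0)$. The limit is a null pair, and the corresponding laws converge in total variation. Under that limit, the rule selects $X$ with probability tending to one along a subsequence. ∎
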